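\documentclass[twocolumn,9pt]{extarticle}
\usepackage{fullpage,times,graphicx,amsmath,amssymb,amsthm,booktabs,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\em\bfseries #1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Nearly Tight Space--Approximation Tradeoffs\\ for Offline Granularity-Change Caching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Granularity-Change Caching}, unit-size items are grouped into blocks of at most $B$ items, and one unit of cost loads any subset of a block. Serving a known trace optimally is NP-complete. The best published approximation ratios grow with $B$ or with the cache size $k$, unless the cache is enlarged by a constant factor.

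We give a constant-factor approximation, with ratio $8$, that uses no extra space. We then show that room for $\sigma\ge2$ extra blocks brings the ratio down to $1+O(\log^3\sigma/\sigma^2)$, however large the cache and the trace are. The inverse-square rate is optimal: when $B$ is part of the input, ratio $1+c/(\sigma^2\log\sigma)$ is NP-hard for an absolute constant $c>0$ and every fixed $\sigma\ge2$, and without extra space the problem is APX-hard. Thus $\widetilde\Theta(1/\sqrt\eps)$ spare blocks are necessary and sufficient to come within $1+\eps$ of the optimum in polynomial time. Finally, for every fixed $B$ we give a polynomial-time approximation scheme that needs no extra space. The algorithms are randomized, always correct, and run in expected polynomial time.
\end{abstract}

\section{Introduction}

A cache is often backed by a level of memory that transfers data in larger units than the cache stores. Beckmann, Gibbons, and McGuffey~\cite{BGM} modeled this boundary as the \emph{Granularity-Change (GC) Caching Problem}, in which a miss may bring in any part of the requested item's block. They proved that the offline problem is NP-complete. This paper determines, up to constant and logarithmic factors, how close to the offline optimum an efficient algorithm can get and how much spare cache space it needs to do so.

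\paragraph{Why does the offline optimum matter?}
The optimal miss count tells a designer how much room for improvement a policy leaves on a trace. In traditional caching, Belady's rule~\cite{Belady} computes it. For variable-size items, the lack of such a rule has led to bounds based on linear programming~\cite{BBH}. At a granularity boundary there is a further difficulty. One load can serve many future requests, and its timing decides how long each of the loaded items occupies space. Ignoring this can cost a factor of $B$. We therefore ask: \emph{what is the efficient substitute for Belady's rule when spatial locality is present?}

\paragraph{What does prior work say about approximating it?}
The closest work is by Coester, Levin, Naor, and Talmon~\cite{CLNT}, who call the problem block-aware caching with fetching costs. They observe that Belady's rule is an $O(B)$-approximation, show that the natural linear program has integrality gap $\Omega(B)$, and obtain a constant ratio with a cache twice as large. For a variant that charges for evictions they give an $O(\log k)$-approximation, which carries over to GC Caching by reversing time. We know of no published hardness of approximation for the problem.

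Variable-size caching with unit miss costs reduces to GC Caching~\cite{BGM}. It has a $4$-approximation~\cite{BarNoy}, and Albers, Arora, and Khanna~\cite{AAK} studied it with extra space proportional to the largest item, which is the kind of augmentation used here. These algorithms treat each gap between two requests as a separate decision, whereas one GC load affects many gaps. Gupta, Kumar, and Panigrahi~\cite{GKP} gave a constant approximation and APX-hardness for caching with time windows, a different problem in which one load also serves several requests.

\begin{table}[t]
\footnotesize
\resizebox{\linewidth}{!}{%
\begin{tabular}{@{}l|ccc@{}}
\toprule
\bf Setting & \bf Prior Ratio & \bf Lower Bound & \bf Our Ratio\\
\midrule
No spare space & $O(\min\{B,\log k\})$ & $1+\Omega(1)$ & $8$\\
$\sigma\ge2$ spare blocks & $O(1)$ if $\sigma B\ge k$ & $1+\Omega\big(\frac1{\sigma^2\log\sigma}\big)$ & $1+O\big(\frac{\log^3\sigma}{\sigma^2}\big)$\\
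Fixed $B$, no spare space & $O(B)$ & NP-hard ($B\ge3$) & $1+\eps$\\
\bottomrule
\end{tabular}}
\caption{Approximation ratios for Offline GC Caching. The first two lower bounds are new NP-hardness results, with $\sigma$ fixed and $B$ part of the input. The third follows from~\cite{BGM,FS}.}
\label{tab:bounds}
\end{table}

\paragraph{Contributions.}
Table~\ref{tab:bounds} summarizes the bounds. For unit-size items and unit-cost blocks:
\begin{compactenum}
\item[\emph{(i)}] We prove a hardness of approximation for every fixed number $\sigma$ of spare blocks, including zero, when $B$ is part of the input (Theorem~\ref{thm:hard});
\item[\emph{(ii)}] We give an $8$-approximation without spare space (Theorem~\ref{thm:const});
\item[\emph{(iii)}] We match the hardness up to a factor $O(\log^4\sigma)$ in the excess cost (Theorem~\ref{thm:spare} and Corollary~\ref{cor:main});
\item[\emph{(iv)}] We give an approximation scheme without spare space for every fixed $B$ (Theorem~\ref{thm:ptas}).
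\end{compactenum}

\paragraph{Where does the square come from?}
With an extra $\eps$ fraction of loads, a block can change its loading pattern once every $1/\eps$ loads. Each choice of pattern then affects about $1/\eps$ moments in time. Such choices can be balanced to within about $\sqrt{1/\eps}$ blocks of space, and doing better is NP-hard.

Both halves draw on discrepancy theory. Cutting each page's timeline into pieces and choosing among shifted roundings by a discrepancy method is an idea from broadcast scheduling~\cite{BCKL}. We use the Gram--Schmidt walk~\cite{BDGL} for the choice. The main additional work is to remove all dependence on the length of the trace. Our reduction follows Charikar, Newman, and Nikolov~\cite{CNN} in mixing many copies of a set-splitting instance. Here the copies must be encoded in a trace, and the argument must survive schedules that change their choices over time.

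\section{The Model}
\label{sec:model}

The items are partitioned into blocks of at most $B$ items, and $b(p)$ is the block of item $p$. The input includes the whole trace $p_1,\dots,p_T$. We write $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$. Time intervals contain only integers.

\begin{definition}
A \emph{schedule of capacity $k$} is a sequence of item sets $C_1,\dots,C_T$ with $p_t\in C_t$ and $|C_t|\le k$. With $C_0=\emptyset$, it \emph{loads} block $b$ at time $t$ if $C_t\setminus C_{t-1}$ meets $b$. Its cost is the number of loads, and $\OPT_k$ is the minimum cost. An algorithm has \emph{ratio $\alpha$ with $\sigma$ spare blocks} if it returns a schedule of capacity $k+\sigma B$ and cost at most $\alpha\,\OPT_k$.
\end{definition}

\paragraph{Loading on demand.}
This definition, as in~\cite{CLNT}, allows a load at any time. The model of~\cite{BGM} loads only the requested block, and only on a miss. The two are equivalent. Given a schedule, do nothing on a hit. On a miss at time $t$, load $C_t\cap b(p_t)$ and make room by evicting items outside $C_t$. After a miss on $b$, the new cache contains $C_t\cap b$ until the given schedule next loads $b$. Hence each miss can be charged to a different load.

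\paragraph{Assumptions.}
Items have unit size and blocks have unit cost. We need no relation between $k$ and $B$. All our algorithms are Las Vegas algorithms: the output always meets the stated bounds, and running times are expectations.

\paragraph{Borders.}
It is useful to allow an arbitrary initial set $C_0$ and a required final set $C_{T+1}$, neither subject to the capacity. Loads at time $T+1$ are then charged too, and the items of $C_{T+1}$ count as requested at time $T+1$. We call this a \emph{bordered} instance. Unless we say otherwise, both sets are empty.

\paragraph{Plans.}
The load times determine what must be in the cache. Let $\mathcal R_s$ be the set of items requested at time $s$ or later, and let $\nu_s(p)$ be the first such request to $p$. A \emph{plan} $F$ is a set of loads $(b,t)$ with $t\in[T+1]$. It \emph{holds} $p\in\mathcal R_s$ at time $s$ if it has no load of $b(p)$ in $(s,\nu_s(p)]$.

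We identify a plan with its indicator vector. For any nonnegative vector $x=(x_{b,t})$, write $x_b(I)=\sum_{t\in I}x_{b,t}$ and $x(I)=\sum_bx_b(I)$, and let $|x|$ be the sum of all entries. Call $x$ \emph{valid} if $x_{b(p)}([1,\nu_1(p)])\ge1$ for all $p\in\mathcal R_1\setminus C_0$. For $s<e$ define
\[
\Phi_x(s,e)=\sum_{p\in\mathcal R_s}\big(1-x_{b(p)}([e,\nu_s(p)])\big)^+ .
\]
A plan $F$ holds $\Phi_F(s,s+1)$ items at time $s$. It is \emph{$k$-feasible} if it is valid and holds at most $k$ items at every $s\in[T]$. Adding loads never increases $\Phi_F$. Also,
\begin{equation}\label{eq:epoch}
\Phi_F(t,t+1)\le\Phi_F(s,e)\qquad(s\le t<e),
\end{equation}
because $(t,\nu_t(p)]$ contains $[e,\nu_s(p)]$.

\begin{lemma}\label{lem:plan}
The loads of a schedule of capacity $k$ form a $k$-feasible plan. Conversely, the sets held by a $k$-feasible plan $F$ form a schedule of capacity $k$ that makes only loads in $F$.
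\end{lemma}
\begin{proof}
An item whose block is not loaded between time $s$ and its next request must be in $C_s$. This gives the first claim. For the second, let $C_s$ be the set held at time $s$, which contains $p_s$. Suppose $p\in C_s\setminus C_{s-1}$ with $s\ge2$. Then $\nu_{s-1}(p)=\nu_s(p)$, and $F$ loads $b(p)$ in $(s-1,\nu_s(p)]$ but not in $(s,\nu_s(p)]$. So it loads $b(p)$ at time $s$. For $s=1$, validity gives the same conclusion.
\end{proof}

\section{Approximation Lower Bound}
\label{sec:hard}

We begin with what efficient algorithms cannot do. Our trace makes it cheapest to load each of many blocks in every other pass, so that each block chooses a parity. It then tests whether various groups of blocks are evenly split between the two parities.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that, for every fixed integer $\sigma\ge0$, the following is NP-hard. Given an instance, with $B$ part of the input, and an integer $U$, distinguish $\OPT_k\le U$ from
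\[
\OPT_{k+\sigma B}>\Big(1+\frac{c}{(\sigma+1)^2\log(\sigma+2)}\Big)U .
\]
\end{theorem}

\subsection{Quadruples and Tests}

A 0/1 coloring \emph{balances} a set if exactly half of its elements get each color. We use the following form of Guruswami's theorem on set splitting~\cite{Gur}, due to Spielman and Zhang~\cite[Lemma 3.2]{SZ}. For some $\gamma_0>0$, given a family of quadruples in which each element lies in at most three, it is NP-hard to distinguish whether some coloring balances them all or every coloring leaves a $\gamma_0$ fraction unbalanced.

\begin{lemma}\label{lem:source}
There is $\gamma\in(0,1)$ for which the following is NP-hard. Given nine partitions $\Pi_1,\dots,\Pi_9$ of an $N$-element set into quadruples, distinguish the \emph{yes case}, where some coloring balances all $9N/4$ quadruples, from the \emph{no case}, where every coloring leaves at least $\gamma N$ unbalanced.
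\end{lemma}
\begin{proof}
Discard elements that lie in no quadruple. Each quadruple meets at most eight others, so the family splits greedily into nine classes of disjoint quadruples. Take four copies of the instance. Complete each class to a partition by grouping together the four copies of every uncovered element. In the yes case, use the balancing coloring on two copies and its complement on the other two. In the no case, the original quadruples already give the claim with $\gamma=\gamma_0/4$.
\end{proof}

Fix the following constants, which depend only on $\sigma$:
\begin{align*}
w&=700(\sigma+1), & d&=\lceil 10\cdot2^{28}(2w+1)^2/\gamma\rceil,\\
L&=18d+1, & D&=\gamma d/(10\log_2(4dL)).
\end{align*}
The trace will have $L$ passes. For $m\in[9]$ and $i\in[d]$, \emph{round} $(m,i)$ consists of pass $t(m,i)=2((m-1)d+i)-1$ and the pass after it.

A \emph{pattern} is a 0/1 array $a_{(u,j),t}$ with $u\in[4]$, $j\in[d]$, and $t\in[L]$. A \emph{defect} is a pair $(v,t)$ with $a_{v,t}=a_{v,t+1}$. Put $y_{j,t}=\sum_ua_{(u,j),t}-2$. The pattern is \emph{bad} if it has at most $D$ defects and $y_{j,1}\ne0$ for at least $\gamma d/5$ values of $j$.

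\begin{lemma}\label{lem:tests}
There are sets $P_1,\dots,P_d\subseteq[d]$ such that, for every bad pattern and every $m\in[9]$, fewer than $d/2$ indices $i$ satisfy $|\sum_{j\in P_i}y_{j,t(m,i)}|\le w$.
\end{lemma}
\begin{proof}
Choose the sets independently and uniformly. Fix a bad pattern and $m$. If no defect involves $j$, then $y_{j,t}=y_{j,1}$ for all odd $t$. So for every $i$, at least $\gamma d/5-D\ge\gamma d/10$ of the integers $y_{j,t(m,i)}$ are nonzero. By Erd\H{o}s's Littlewood--Offord bound~\cite{Erdos}, a random subset sum of $n'$ nonzero integers takes any given value with probability at most $1/\sqrt{n'}$. Each $i$ therefore satisfies the inequality with probability at most $(2w+1)/\sqrt{\gamma d/10}\le2^{-14}$. The probability that at least $d/2$ indices do is at most $2^d2^{-7d}$.

A pattern is determined by its entries at $t=1$ and its defects. Hence there are at most $2^{4d}(4dL)^D\le2^{5d}$ bad patterns. Since $9\cdot2^{5d}2^{-6d}<1$, suitable sets exist.
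\end{proof}

As $d$ is constant, the reduction can find these sets by exhaustive search.

\subsection{Trace Construction}

Start from an instance of Lemma~\ref{lem:source}. Create a \emph{variable} $v=(u,j)$ for each element $u$ and each $j\in[d]$. There are $n=Nd$ variables. Set
\[
\eta=\frac{\gamma D}{216d},\qquad h=\Big\lfloor\frac{\eta n}{(\sigma+1)L}\Big\rfloor .
\]
By first taking constantly many disjoint copies of the instance, we may assume $h\ge L$. Each variable is a block, made of a \emph{head} of $h$ items and $L$ \emph{timers} $q_{v,1},\dots,q_{v,L}$. Let
\[
B=h+L,\qquad k=nh+n/2+4d,\qquad U=n(L+1).
\]

In round $(m,i)$, partition the variables into the \emph{groups} $S\times P_i$ and $S\times([d]\setminus P_i)$ for $S\in\Pi_m$, omitting empty groups. Both passes of the round visit the groups in the same order. Pass $L$ uses the groups of pass $L-1$.

The trace opens with a prologue that requests every head item once. Then, in each pass $t$, each group $G$ has a \emph{stage} with three steps:
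\begin{enumerate}
\item \emph{Squeeze.} Take $|G|/2$ fresh \emph{filler} blocks of $h$ items each. Scan their items, together with the heads of all variables outside $G$, $3U$ times.
\item \emph{Refill.} Scan all heads $3U$ times.
\item Request $q_{v,t}$ for each $v\in G$.
\end{enumerate}
The instance has polynomial size.

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $X=(\sigma+1)hL$. We show that $\OPT_k\le U$ in the yes case and $\OPT_{k+\sigma B}>U+X$ in the no case. This suffices, since $X/U\ge\eta/(2(L+1))=\Omega(1/(d\log d))$ and $d=\Theta((\sigma+1)^2)$.

\paragraph{The yes case.}
Call $(u,j)$ \emph{active} in pass $t$ if the color of $u$ equals $t\bmod2$. Exactly half of each group is active. In the prologue, load every head, along with $q_{v,1}$ if $v$ is inactive in pass 1. In each squeeze, replace the heads of the active variables of $G$ by the fillers. In the refill, evict the fillers and reload those heads, along with $q_{v,t}$ and, if $t<L$, $q_{v,t+1}$. Evict each timer after its request.

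Each pass costs $n$, so the total cost is $U$. Heads and fillers occupy at most $nh$ space. Every group other than the current one holds timers for at most half of its variables, one each. The current group $G$ holds at most $3|G|/2$ timers. Since $|G|\le4d$, the schedule has capacity $k$.

\paragraph{The no case.}
Suppose a schedule of capacity $k+\sigma B$ costs at most $U+X$. This is less than $3U$, so every squeeze and every refill contains a scan with no load. At the first step of that scan, all the scanned items are in the cache. Call this step the \emph{quiet moment}. Put $\Delta=\sigma B+4d$. At the quiet moment of a refill, the cache has at most $n/2+\Delta$ timers.

\emph{Period} $t$ of variable $v$ starts just after its stage in pass $t-1$, or after the prologue if $t=1$. It ends with its stage in pass $t$. Let $a_{v,t}=1$ if $v$ is loaded in period $t$, and $a_{v,t}=0$ otherwise. If $a_{v,t}=0$, then $q_{v,t}$ is in the cache throughout the period until it is requested. If also $a_{v,t+1}=0$, then so is $q_{v,t+1}$.

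\paragraph{There are few defects.}
Let $A_t=\sum_va_{v,t}$. Let $I_t$ and $J_t$ count the variables with $a_{v,t}=a_{v,t+1}=0$ and $a_{v,t}=a_{v,t+1}=1$, respectively, and set $I_L=0$. The prologue costs at least $n$ and the fillers at least $Ln/2$. Hence $\sum_tA_t\le Ln/2+X$.

During the first stage of pass $t$, every variable is in period $t$. Its refill shows that $n-A_t+I_t\le n/2+\Delta$. So the numbers $e_t=A_t-n/2+\Delta$ satisfy $e_t\ge I_t\ge0$ and
\[
\sum_te_t\le Y:=X+\Delta L .
\]
By inclusion--exclusion,
\[
J_t=A_t+A_{t+1}-n+I_t\le e_t+e_{t+1}+I_t .
\]
Thus $\sum_tJ_t\le3Y$, and the array $a$ has at most $4Y$ defects in all. Since $B\le2h$ and $4d\le h$, we have
\[
\Delta\le2(\sigma+1)h,\qquad Y\le3(\sigma+1)hL\le3\eta n .
\]

\paragraph{Groups are nearly balanced.}
Fix a round, with passes $t$ and $t+1$, and a group $G$. Let $V^-$ consist of the variables in the groups before $G$, and let $V^+$ consist of all other variables. At both quiet moments of $G$'s stage in pass $t$, the cache has at least
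\[
Z=|\{v\in V^-:a_{v,t+1}=0\}|+|\{v\in V^+:a_{v,t}=0\}|
\]
timers. Define $Z'$ for pass $t+1$ by increasing both time indices by one. The refills give $Z,Z'\le n/2+\Delta$. On the other hand, $Z+Z'\ge n-J_t-J_{t+1}$. So both are at least $n/2-\Delta-J_t-J_{t+1}$.

Let $f=\sum_{v\in G}a_{v,t}$. At the quiet moment of the squeeze in pass $t$, the cache contains the fillers and the heads outside $G$. It also contains the head of every $v\in G$ with $a_{v,t}=0$, because the refill requests it. Therefore
\[
(n-f+|G|/2)h+Z\le nh+n/2+\Delta,
\]
which gives $f\ge|G|/2-(2\Delta+J_t+J_{t+1})/h$. The same bound holds for $f'=\sum_{v\in G}a_{v,t+1}$. If no variable of $G$ has a defect at $t$, then $f+f'=|G|$, and so
\begin{equation}\label{eq:balance}
\big|f-|G|/2\big|\le(2\Delta+J_t+J_{t+1})/h .
\end{equation}
We have $\sum_tJ_t\le3Y\le171(\sigma+1)hd$. Hence at most $d/4$ rounds have $J_t+J_{t+1}>684(\sigma+1)h$. In every other round, the right side of \eqref{eq:balance} is at most $w$.

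\paragraph{Some quadruple has a bad pattern.}
For each $j$, the coloring $u\mapsto a_{(u,j),1}$ leaves at least $\gamma N$ quadruples unbalanced. Quadruples that are unbalanced for fewer than $\gamma d/5$ values of $j$ account for at most $(9/20)\gamma Nd$ of these incidences. So at least $\gamma N/2$ quadruples are unbalanced for at least $\gamma d/5$ values of $j$.

Each defect belongs to nine quadruples. One of these $\gamma N/2$ quadruples, say $S\in\Pi_m$, therefore has at most $72Y/(\gamma N)\le D$ defects among the variables $S\times[d]$. The restriction of $a$ to these variables is a bad pattern.

Among the $d$ rounds $(m,i)$, at most $D\le d/4$ have a defect of this pattern at time $t(m,i)$. At most $d/4$ more were excluded after \eqref{eq:balance}. In each remaining round, either $P_i$ is empty or \eqref{eq:balance} applies to $G=S\times P_i$. In both cases $|\sum_{j\in P_i}y_{j,t(m,i)}|\le w$. This contradicts Lemma~\ref{lem:tests}.
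\end{proof}

These instances have $k/B\ge n/2$, so the hardness holds for caches much larger than a block. They also have $B=\Theta(n)$. Section~\ref{sec:fixed} shows that $B$ must grow.

\section{Upper Bound Without Spare Space}
\label{sec:const}

We now turn to algorithms. We divide time into about twice as many epochs as a linear program has loads, round that program, and repair each epoch separately. Because every repair load has unit cost, it is enough to show that an epoch needs only a constant number of them on average. Everything in this section applies to bordered instances.

\subsection{The Linear Program}

Minimize $|x|$ over valid nonnegative vectors $x$, with auxiliary variables $\pi_{se}\in[0,1]$ for $1\le s<e\le T+1$, subject to
\begin{gather*}
\pi_{se}\ge1-x((s,e)),\\
\sum_{p\in\mathcal R_s}\big(\pi_{se}-x_{b(p)}([e,\nu_s(p)])\big)^+\le\pi_{se}k .
\end{gather*}
One more variable for each positive part makes this a linear program of polynomial size. Let $\LP$ be its value and put $\LP^*=\max(1,\LP)$. A $k$-feasible plan is a solution: take $\pi_{se}=1$ if the plan has no load in $(s,e)$, and $\pi_{se}=0$ otherwise. Thus $\LP\le\OPT_k$. When $C_0=\emptyset$, validity gives $\LP^*=\LP$.

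Fix an optimal $x$. Partition $[T]$ into \emph{epochs} $[s,e)$ from left to right. Given $s$, let $e$ be the first time in $(s,T]$ with $x((s,e])\ge1/2$, or $T+1$ if there is none. Apart from the last, there are at most $2\LP$ epochs.

\begin{lemma}\label{lem:epochs}
Every epoch $[s,e)$ has $\Phi_{2x}(s,e)\le k$ and $\Phi_x(s,e)\le k+B/2$.
\end{lemma}
\begin{proof}
We have $x((s,e))<1/2$, so $\pi_{se}>1/2$. Dividing the constraint for $(s,e)$ by $\pi_{se}$ gives the first bound. For the second, $\pi_{s,s+1}=1$ gives $\Phi_x(s,s+1)\le k$. Ignoring the mass in $(s,e)$ increases this sum by at most $B\,x((s,e))$.
\end{proof}

By \eqref{eq:epoch}, it remains to find a cheap valid plan with small $\Phi_F(s,e)$ for every epoch.

\subsection{Rounding and Repair}
\label{sec:round}

Let $y$ be a valid vector with $\Phi_y(s,e)\le K$ for every epoch, and let $\theta>1$. Round the entries of $\theta y$ up to multiples of $1/Q$, where $Q$ is a power of two, and call the result $\hat y$. For any $\delta>0$, a value of $Q$ polynomial in the input size and $1/\delta$ ensures $|\hat y|\le\theta|y|+\delta$.

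\paragraph{Options.}
For each block $b$, split $[T+1]$ into intervals called \emph{pieces}. Each piece has $Q$ \emph{options}. To define them, lay out half-open segments of lengths $\hat y_{b,t}$, for the times $t$ of the piece in order, along the real line from $0$. Option $j\in\{0,\dots,Q-1\}$ loads $b$ at each time whose segment meets $j/Q+\mathbb Z$. Unless the piece is the last one of $b$, every option also loads $b$ at the piece's final time.

A \emph{selection} is a random choice of one option $o_i$ for every piece $i$, such that each $o_i$ is uniformly distributed. It defines a plan $F$. The expected size of $F$ is at most $|\hat y|$ plus the number of non-last pieces.

Whether $F$ loads $b$ in an interval $I$ depends only on the piece containing the start of $I$. The probability that it does is at least $\min(1,\theta y_b(I))$. Indeed, either $I$ contains the forced final load of that piece, or the segments of $I$ contain $Q\hat y_b(I)$ consecutive multiples of $1/Q$. In particular, $F$ is always valid.

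Call the selection \emph{$\lambda$-good}, for $\lambda>0$, if all functions $f_i$ with values in $[0,1]$ satisfy
\begin{equation}\label{eq:good}
\E\exp\Big(-\lambda\sum_if_i(o_i)\Big)\le\exp\Big(-\frac\lambda\theta\sum_i\E f_i(o_i)\Big).
\end{equation}

Fix an epoch $[s,e)$. For $p\in\mathcal R_s$, put $z_p=y_{b(p)}([e,\nu_s(p)])$. Call $p$ \emph{kept} if $F$ has no load of $b(p)$ in $[e,\nu_s(p)]$, and \emph{exposed} if $z_p<1/\theta$. Only exposed items can be kept. The number of kept items is $\Phi_F(s,e)$.

\begin{lemma}\label{lem:tail}
Suppose $P\subseteq\mathcal R_s$ has at most $M$ exposed items in each block, where $M>0$, and let $\tau\ge0$. Under a $\lambda$-good selection, the probability that more than $\tau+\sum_{p\in P}(1-z_p)^+$ items of $P$ are kept is at most $\exp(-\lambda\tau/M)$.
\end{lemma}
\begin{proof}
Let $P'$ be the set of exposed items of $P$. Let $\zeta=\sum_{p\in P'}z_p$, and let $S$ count the items of $P'$ that are not kept. Then $\E S\ge\theta\zeta$, and the event in question implies $S<\zeta-\tau$. Each block's contribution to $S/M$ lies in $[0,1]$ and depends on a single piece. By \eqref{eq:good} and Markov's inequality, the probability is at most $\exp(\lambda(\zeta-\tau)/M-\lambda\zeta/M)$.
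\end{proof}

\paragraph{Repair.}
Items with $\nu_s(p)<e$ are always kept. They contribute one each to $\Phi_y(s,e)$, so there are at most $K$ of them. Adding the load $(b,e)$ ensures that no other item of $b$ is kept. Order the blocks by their numbers $M_1\ge M_2\ge\cdots$ of exposed items with $\nu_s(p)\ge e$. The \emph{repair} of the epoch adds loads at time $e$, in this order, until at most $K$ items are kept. Let $R$ be the number of loads it adds to $F$.

\begin{lemma}\label{lem:repair}
Under a $\lambda$-good selection, every integer $j\ge0$ satisfies $\Pr[R>j]\le\exp(-\lambda(1-1/\theta)j)$.
\end{lemma}
\begin{proof}
We may assume that $M_{j+1}>0$, since otherwise $R\le j$. Let $n_0$ count the items with $\nu_s(p)<e$. Let $P$ consist of the items with $\nu_s(p)\ge e$ outside the first $j$ blocks. Every exposed item contributes more than $1-1/\theta$ to $\Phi_y(s,e)$. So with $\tau=jM_{j+1}(1-1/\theta)$,
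\[
n_0+\tau+\sum_{p\in P}(1-z_p)^+\le K .
\]
If $R>j$, then more than $K-n_0$ items of $P$ are kept. Apply Lemma~\ref{lem:tail} with $M=M_{j+1}$.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:const}
For any $C_0$, and $C_{T+1}=\emptyset$, a schedule of capacity $k$ and cost at most $8\LP^*$ can be found in expected polynomial time. In particular, Offline GC Caching has ratio $8$ with no spare blocks.
\end{theorem}
\begin{proof}
Take $y=2x$, $K=k$, $\theta=2$, and $\delta=1/10$. Use one piece per block and choose the options independently. For $f\in[0,1]$, convexity gives
\[
\E\exp(-\lambda f)\le\exp\big(-(1-\exp(-\lambda))\,\E f\big).
\]
Since $1-\exp(-3/2)>3/4$, the selection is $(3/2)$-good. By Lemma~\ref{lem:repair}, each epoch has $\E R\le1/(1-\exp(-3/4))<1.9$. The last epoch needs no repair, because $C_{T+1}$ is empty.

Add the repairs of all epochs to $F$. The result is $k$-feasible, and its expected size is at most
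\[
4\LP+0.1+1.9\cdot2\LP\le7.9\,\LP^* .
\]
Repeat until the size is at most $8\LP^*$. By Markov's inequality, this takes $O(1)$ attempts in expectation. Lemma~\ref{lem:plan} then gives the schedule.
\end{proof}

\section{Upper Bound With Spare Space}
\label{sec:spare}

To approach ratio $1$, we must make repairs rare. We do so by correlating the options so that their effects on space nearly cancel. Items that are needed again only much later are handled separately. This separation keeps the spare space independent of $T$.

\begin{theorem}\label{thm:spare}
For $\eps\in(0,1/2]$ there is an integer $\sigma(\eps)=O(\eps^{-1/2}\log^{3/2}(1/\eps))$ with the following property. Given a bordered instance, one can find a schedule of capacity $k+\sigma(\eps)B$ and cost at most
\[
\begin{cases}
(1+\eps)\LP^* & \text{if }C_{T+1}=\emptyset,\\
(1+\eps)\LP^*+O(\eps^{-5}) & \text{otherwise,}
\end{cases}
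\]
in expected time polynomial in the input size and $1/\eps$.
\end{theorem}

\subsection{Choosing the Options}

We use the Gram--Schmidt walk~\cite[Theorem 1.3]{BDGL}. Given vectors $u_1,\dots,u_n$ of Euclidean norm at most $1$, it outputs in polynomial time random signs $\chi_i$ such that, for every vector $a$,
\begin{equation}\label{eq:gs}
\E\exp\Big\langle a,\sum_i\chi_iu_i\Big\rangle\le\exp(20\|a\|^2).
\end{equation}
Negating all signs with probability $1/2$ preserves \eqref{eq:gs} and makes each sign uniform.

The next lemma combines two known devices: repeated halving~\cite{LSV}, as used in~\cite[Section 4.3]{BDGL}, and giving each vector a private coordinate~\cite{HSSZ}.

\begin{lemma}\label{lem:select}
Let $\theta=1+\eps$, and give each option $o$ a vector $v_o$ of norm at most $1$. One can sample in polynomial time an $(\eps/160)$-good selection for which $V=\sum_iv_{o_i}$ satisfies
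\[
\E\exp\langle a,V-\E V\rangle\le\exp(107\|a\|^2)\quad\text{for all }a .
\]
\end{lemma}
\begin{proof}
Suppose each piece has $q\ge2$ options left, starting with $q=Q$. Pair up the options within each piece. Give a pair $(o,o')$ the vector $(v_o-v_{o'})/4$, extended by a private coordinate of value $1/2$. Run the walk, and retain $o$ or $o'$ according to the sign $\chi$ of the pair. Repeat until one option per piece remains. Every option survives each step with conditional probability $1/2$, so this is a selection.

Let $V_q$ be $1/q$ times the sum of the vectors $v_o$ remaining at stage $q$. Then $V_Q=\E V$, $V_1=V$, and
\[
V_{q/2}-V_q=\frac1q\sum_{\text{pairs}}\chi\,(v_o-v_{o'}).
\]
By \eqref{eq:gs}, the conditional expectation of $\exp\langle a,V_{q/2}-V_q\rangle$ is at most $\exp(320\|a\|^2/q^2)$. The sum of $1/q^2$ over the stages is less than $1/3$, which proves the stated inequality.

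Now give each option a value $f_o\in[0,1]$, and define $S_q$ from these values as $V_q$ was defined from the vectors. We have $\sum_{\text{pairs}}(f_o-f_{o'})^2\le qS_q$. Applying \eqref{eq:gs} on the private coordinates gives, for $0\le\mu\le\lambda$,
\[
\E[\exp(-\mu S_{q/2})\mid\text{stage }q]\le\exp\big(-(\mu-80\lambda^2/q)S_q\big).
\]
Take $\lambda=\eps/160$ and iterate, starting from $S_1$ with $\mu=\lambda$. The sum of $1/q$ is less than $1$, so $\mu$ stays between $\lambda(1-80\lambda)$ and $\lambda$. Finally, $1-80\lambda=1-\eps/2\ge1/\theta$. This proves \eqref{eq:good}.
\end{proof}

\subsection{Algorithm Description}

Use Section~\ref{sec:round} with $y=x$, $K=k+B/2$, $\theta=1+\eps$, and $\delta=\eps$. End a piece as soon as its $\hat y$-mass reaches $1/\eps$. There are at most $\eps|\hat y|$ non-last pieces, and every option has at most $1/\eps+2\le3/\eps$ loads.

Let $\Lambda$ be the least power of two that is at least $\eps^{-6}$, and put $\ell=1+\log_2\Lambda$. Group the epochs into \emph{windows} of $\Lambda$ consecutive epochs, the last window possibly shorter. Consider an epoch $E=[s,e)$ in a window that covers the times $[\alpha,\omega)$. Call $p\in\mathcal R_s$ \emph{near} if $\nu_s(p)<\omega$, and \emph{far} otherwise.

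\paragraph{Vectors for the near items.}
Let $o$ be an option of a piece of block $b$. If $e$ lies in that piece, let $g_o(E)$ count the near items of $b$ that are not kept when $o$ is chosen. Otherwise let $g_o(E)=0$.

Number the epochs of each window $W$ from $1$ to $\Lambda$, and write $g_o(W,j)$ for the value at epoch $j$. Set $g_o(W,0)=0$, and pad the last window with zeros. For each window $W$ and each dyadic interval $(j,j']\subseteq(0,\Lambda]$, give the vector $\tilde v_o$ the coordinate $g_o(W,j')-g_o(W,j)$.

\paragraph{Extra loads for the far items.}
Call block $b$ \emph{heavy} at $E$ if the sum of $(1-z_p)^+$ over its far items is at least $\eps^3B$. As $E$ advances through a window, far items stay far and their values $z_p$ do not increase. So heavy blocks stay heavy. In each window, \emph{pick} the first $r=\lceil\eps^{-5}\rceil$ blocks to become heavy, or all of them if there are fewer. Ties are broken arbitrarily.

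\paragraph{The algorithm.}
\begin{enumerate}
\item Sample $F$ by Lemma~\ref{lem:select}, with $v_o=\tilde v_o/(B\sqrt{6\ell/\eps})$.
\item For each window and each block $b$ picked there, add the load $(b,\omega)$.
\item Call an epoch \emph{failed} if it still keeps more than $k+\sigma B$ items, where $\sigma$ is fixed below. For each failed epoch, add its repair, computed from $F$ alone.
\end{enumerate}

Step 1 is justified by the following bound.

\begin{lemma}\label{lem:norm}
Every option has $\|\tilde v_o\|^2\le6B^2\ell/\eps$.
\end{lemma}
\begin{proof}
If $g_o(E)\ne0$, then the first load of $o$ at or after $e$ is at some time $t<\omega$, and
\[
g_o(E)=|\{p\in b:t\le\nu_s(p)<\omega\}| .
\]
Fix such a $t$. The epochs for which $e$ lies in the piece and $t<\omega$ is this first load are consecutive, and they lie in the window containing $t$. Along them the displayed count does not decrease, and it is at most $B$. So each load of $o$ contributes at most $2B$ to the total variation of $g_o$, summed over all windows. The total variation is therefore at most $6B/\eps$.

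At each of the $\ell$ dyadic lengths, the coordinates have absolute value at most $B$, and their absolute values sum to at most the total variation. Their squares thus sum to at most $6B^2/\eps$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:spare}]
Fix an epoch $E$. We first show that it fails with probability $O(\eps^6)$.

\paragraph{Near items.}
The number of near items not kept by $F$ is $G=\sum_ig_{o_i}(E)$. A prefix of $(0,\Lambda]$ is a disjoint union of at most $\ell$ dyadic intervals, so $G$ is a sum of at most $\ell$ coordinates of $\sum_i\tilde v_{o_i}$. Lemma~\ref{lem:select} gives
\[
\E\exp(\mu(\E G-G))\le\exp(642\mu^2B^2\ell^2/\eps)
\]
for all $\mu$. By Chernoff's method, there is $\sigma_0=O(\ell\sqrt{\log(1/\eps)/\eps})$ such that $G\ge\E G-\sigma_0B$ with probability at least $1-\eps^6$. Each item is kept with probability at most $(1-z_p)^+$. So in this event, the number of kept near items is at most
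\[
\sigma_0B+\sum_{p\text{ near}}(1-z_p)^+ .
\]

\paragraph{Far items.}
After step 2, no far item of a picked block is kept. Let $P$ consist of the far items of the other blocks. There are two cases.

Suppose some unpicked block is heavy at $E$. Then $r$ picked blocks are heavy at $E$. Their far items contribute at least $r\eps^3B\ge B/\eps^2$ to the sum of $(1-z_p)^+$. We apply Lemma~\ref{lem:tail} with $M=B$ and $\tau=B/\eps^2$.

Suppose instead that no unpicked block is heavy. Every exposed item has $1-z_p>\eps/2$, so $P$ has at most $2\eps^2B$ exposed items in each block. We apply Lemma~\ref{lem:tail} with $M=2\eps^2B$ and $\tau=B$.

In both cases, except with probability $\exp(-1/(320\eps))=O(\eps^6)$, the number of kept far items is at most
\[
B+\sum_{p\text{ far}}(1-z_p)^+ .
\]

\paragraph{Combining near and far items.}
Set $\sigma=\lceil\sigma_0\rceil+2$. When both bounds hold, the epoch keeps at most $\Phi_x(s,e)+(\sigma_0+1)B\le k+\sigma B$ items, by Lemma~\ref{lem:epochs}. So it fails with probability $O(\eps^6)$.

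Lemma~\ref{lem:repair} gives $\Pr[R>j]\le\exp(-\eps^2j/320)$, and hence $\E R^2=O(\eps^{-4})$. By the Cauchy--Schwarz inequality, the expected number of loads that step 3 adds for this epoch is $O(\eps^{-2})\cdot O(\eps^3)=O(\eps)$. After step 3, the plan is $(k+\sigma B)$-feasible.

Step 1 makes at most $(1+\eps)|\hat y|=(1+O(\eps))\LP^*$ loads in expectation. Step 3 adds $O(\eps)(2\LP+1)$ in expectation. Step 2 adds at most $2r\LP/\Lambda=O(\eps)\LP$ for the windows before the last. It adds at most $r$ for the last window, and none if $C_{T+1}=\emptyset$, because that window then has no far items.

Set aside these last $r$ loads, and let $(1+c_1\eps)\LP^*$ bound the expected number of the others. Repeat the algorithm until they number at most $(1+2c_1\eps)\LP^*$. This takes $O(1/\eps)$ attempts in expectation. Rescaling $\eps$ by a constant finishes the proof.
\end{proof}

\subsection{Applying the Bound}

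\begin{corollary}\label{cor:main}
For every integer $\sigma\ge2$, Offline GC Caching has ratio $1+O(\log^3\sigma/\sigma^2)$ with $\sigma$ spare blocks in expected polynomial time. Unless $\mathrm{NP}=\mathrm{ZPP}$, for no fixed $\sigma\ge2$ does it have ratio $1+c'/(\sigma^2\log\sigma)$ in expected polynomial time for all $B$. Here $c'>0$ is an absolute constant.
\end{corollary}
\begin{proof}
We may assume $\sigma\le T$, since otherwise every requested block fits in the cache. For large $\sigma$, apply Theorem~\ref{thm:spare} with $\eps$ equal to a sufficiently large constant times $\log^3\sigma/\sigma^2$. For bounded $\sigma$, apply Theorem~\ref{thm:const}. The lower bound is Theorem~\ref{thm:hard}.
\end{proof}

\paragraph{Bounding the optimum.}
For any trace, one linear program gives
\[
\max\Big\{\frac{\OPT_k}8,\ \frac{\OPT_{k+\sigma(\eps)B}}{1+\eps}\Big\}\le\LP\le\OPT_k .
\]
It therefore locates the optimal miss curve up to a factor $1+\eps$ in misses and a shift of $\sigma(\eps)$ blocks in cache size.

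\paragraph{Charging for evictions.}
In the eviction model of~\cite{CLNT}, a schedule pays for each block that meets $C_{t-1}\setminus C_t$. With unit block costs, reversing the trace turns this into a bordered instance in which $C_0$ contains every item and $C_{T+1}=\emptyset$. Unless all requested items fit in the cache, its optimum is at least $1$. Theorems~\ref{thm:const} and~\ref{thm:spare} thus apply, and the unit-cost offline ratio in that model drops from $O(\log k)$ to $8$.

\section{Beyond Spare Space}
\label{sec:fixed}

In hardware, $B$ is a constant. The problem remains NP-hard for $B=3$, by the reduction of~\cite{BGM} from caching with item sizes $\{1,2,3\}$~\cite{FS}. However, the spare space in Theorem~\ref{thm:spare} is now a constant number of items. We show that a few extra loads can free that much space, except at times when the cache contents have a short description.

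\begin{theorem}\label{thm:ptas}
For every $\eps\in(0,1/2]$, Offline GC Caching has ratio $1+\eps$ with no spare blocks in expected time $T^{B\cdot\mathrm{poly}(1/\eps)}$. In particular, it has a randomized polynomial-time approximation scheme for every fixed $B$.
\end{theorem}
\begin{proof}
Let $\rho=\sigma(\eps)B$ and $\Gamma=\lceil(\rho+\eps^{-5})/\eps\rceil$. A set $C$ of at most $k$ items is \emph{simple at time $t$} if there are a time $\omega\in(t,T+1]$ and a set $H$ of at most $\Gamma$ times with the following property: $C$ consists of the items $p\in\mathcal R_t$ such that $\nu_t(p)<\omega$ and no time in $H\cap(t,\nu_t(p)]$ requests an item of $b(p)$. Such a set contains $p_t$.

\paragraph{The algorithm.}
Build a graph whose nodes are $(0,\emptyset)$, $(T+1,\emptyset)$, and all pairs $(t,C)$ with $t\in[T]$ and $C$ simple at $t$. It has $T^{O(\Gamma)}$ nodes. Join $(t,C)$ to $(t+1,C')$ by an edge whose cost is the number of blocks meeting $C'\setminus C$.

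If $k>\rho$, also join $(t,C)$ to $(t',C')$ by a \emph{long edge} whenever $t'>t+1$. To compute its cost, run Theorem~\ref{thm:spare} on the trace $p_{t+1},\dots,p_{t'-1}$, with borders $C$ and $C'$ and capacity $k-\rho$. The resulting schedule has capacity $k$. Every path from $(0,\emptyset)$ to $(T+1,\emptyset)$ thus describes a schedule of capacity $k$. Return a cheapest one.

\paragraph{A cheap path exists.}
Let $F$ be the plan of an optimal schedule that loads on demand. Split $[T]$ into phases, each containing exactly $\Gamma$ loads of $F$, except that the last may contain fewer. In a phase $[\alpha,\omega)$, say that $p$ \emph{lingers} at time $t$ if $F$ holds $p$ at $t$ and $\nu_t(p)\ge\omega$. A lingering item continues to linger until the phase ends. No item lingers in the last phase.

In each phase, take the first $\rho$ items to linger, or all of them if there are fewer, and load their blocks at time $\omega$. Call the enlarged plan $F'$. It has at most $\rho\,\OPT_k/\Gamma\le\eps\,\OPT_k$ additional loads.

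Call a time \emph{tight} if at most $\rho$ items linger then, and \emph{loose} otherwise. At a tight time, $F'$ holds no item with $\nu_t(p)\ge\omega$. Its held set is therefore simple, with $H$ equal to the load times of $F$ in that phase. At a loose time, $F'$ holds at least $\rho$ fewer items than $F$, and hence at most $k-\rho$.

Consider the path through the sets held by $F'$ at the tight times. Across each maximal run of loose times, $F'$ gives a solution of capacity $k-\rho$ to the corresponding bordered instance. So that long edge exists, and it costs at most $1+\eps$ times the cost of $F'$ on it, plus $O(\eps^{-5})$.

The loose times of a phase form a suffix of it, and the last phase has none. There are thus at most $\OPT_k/\Gamma$ runs. The path costs at most
\[
(1+\eps)^2\OPT_k+O(\eps^{-5})\,\OPT_k/\Gamma=(1+O(\eps))\,\OPT_k .
\]
Rescaling $\eps$ proves the theorem.
\end{proof}

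\section{Conclusion}

Offline GC Caching with unit costs can be approximated within a constant factor, and in general not within every constant factor unless $\mathrm{NP}=\mathrm{ZPP}$. Spare space reduces the excess cost as the inverse square of the number of spare blocks, up to logarithmic factors, independently of the cache size and the trace length. When the block size is fixed, spare space is not needed to approach the optimum.

Three gaps remain. The best constant without spare space lies somewhere between $1+\Omega(1)$ and $8$. The two bounds in Corollary~\ref{cor:main} differ by a factor of $O(\log^4\sigma)$ in the excess cost. The approximation scheme has a running-time exponent that is far too large for practical use.

\begin{thebibliography}{99}
\small
\bibitem{AAK} S.~Albers, S.~Arora, and S.~Khanna. Page replacement for general caching problems. In \emph{SODA}, 1999.
\bibitem{BCKL} N.~Bansal, M.~Charikar, R.~Krishnaswamy, and S.~Li. Better algorithms and hardness for broadcast scheduling via a discrepancy approach. In \emph{SODA}, 2014.
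\bibitem{BDGL} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram--Schmidt walk: A cure for the Banaszczyk blues. In \emph{STOC}, 2018. Numbering as in arXiv:1708.01079.
\bibitem{BarNoy} A.~Bar-Noy, R.~Bar-Yehuda, A.~Freund, J.~Naor, and B.~Schieber. A unified approach to approximating resource allocation and scheduling. \emph{J. ACM}, 48(5), 2001.
\bibitem{BGM} N.~Beckmann, P.~B. Gibbons, and C.~McGuffey. Spatial locality and granularity change in caching. arXiv:2205.14543, 2022.
\bibitem{Belady} L.~A. Belady. A study of replacement algorithms for a virtual-storage computer. \emph{IBM Systems Journal}, 5(2), 1966.
\bibitem{BBH} D.~S. Berger, N.~Beckmann, and M.~Harchol-Balter. Practical bounds on optimal caching with variable object sizes. In \emph{SIGMETRICS}, 2018.
\bibitem{CNN} M.~Charikar, A.~Newman, and A.~Nikolov. Tight hardness results for minimizing discrepancy. In \emph{SODA}, 2011.
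\bibitem{CLNT} C.~Coester, R.~Levin, J.~Naor, and O.~Talmon. Competitive algorithms for block-aware caching. In \emph{SPAA}, 2022. arXiv:2205.12249.
\bibitem{Erdos} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.
\bibitem{FS} L.~Folwarczn\'y and J.~Sgall. General caching is hard: Even with small pages. arXiv:1506.07905, 2015.
\bibitem{GKP} A.~Gupta, A.~Kumar, and D.~Panigrahi. Caching with time windows. In \emph{STOC}, 2020.
\bibitem{Gur} V.~Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. \emph{Algorithmica}, 38(3), 2004.
\bibitem{HSSZ} C.~Harshaw, F.~S\"avje, D.~A. Spielman, and P.~Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.}, 2024.
\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7(2), 1986.
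\bibitem{SZ} D.~A. Spielman and P.~Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482, 2022.
\end{thebibliography}

\end{document}
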